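# The Price of the Submartingale Property in Learning Automata: Sharp Asymptotics for the Mean Convergence Time and for Two-Action Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The finite-time analysis of the Discretized Pursuit Automaton rests on the assertion that the probability of the optimal action is a submartingale. This paper determines how fast a Learning Automaton can be when that assertion holds at every step in every Bernoulli Environment. The automaton starts from the uniform distribution and may have arbitrary memory.**

**For any number $r$ of actions, we find the least mean convergence time, to first order as the error probability tends to zero. We construct a discretized estimator automaton that attains it. For $r\ge4$, this time equals the optimum over all algorithms. For $r=3$ and $r=2$, the worst-case losses are factors of about $1.004$ and exactly $2/(e\ln2)$.**

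**Under a deadline, the property is far more expensive. Consider two actions, with the horizon tending to infinity and then the gap to zero. The largest fraction of the error exponent of uniform sampling that can be guaranteed is $3/7$ if the Environment is unknown. It is $39/64$ if the Environment is known up to labelling, and only $3/4$ if it is known completely. The proofs yield an explicit learning rate, and a division of time between learning and converging, that approach these limits.**

Keywords: *Learning automata, Submartingales, Finite-time analysis, Optimal learning rate*

## I. Introduction

A Learning Automaton (LA) repeatedly draws an action from a probability vector, observes a random reward or penalty, and revises the vector. Its aim is to concentrate the vector, quickly and reliably, on the action that is rewarded most often. Two design traditions address this aim.

**Absolutely expedient LA:** These schemes improve in conditional expectation at every step, whatever the Environment [1]. The Linear Reward-Inaction scheme is the standard example. Its probability of choosing the optimal action is a submartingale, and its convergence theory is built on this fact.

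**Estimator-based LA:** These schemes store estimates of the reward probabilities and move toward the action that currently looks best. The Discretized Pursuit Automaton (DPA) [2] is a leading example. They are fast in experiments and hard to analyze.

**Combining the two:** Zhang, Jiao, Oommen and Granmo [3] based a finite-time analysis of the DPA on the submartingale property. They divided its run into a Learning Period and a Converging Period, observed a trade-off between the two, and left the optimal learning rate open. We pose their questions for the whole class of automata that have the property. How fast can such an automaton be, how should it divide its time, and at what rate should it move?

## II. Proof Methodologies and Earlier Work

### A. Prior Results

Rajaraman and Sastry [4] initiated the finite-time study of pursuit schemes. Martin and Tilak [5] later identified a gap in the convergence arguments for these schemes.

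Börgers, Morales and Sarin [6] studied one-step rules that increase the expected probability of the optimal action in every Environment, which they call *monotone*. The rule of Denisov and Walton [7] has this property and uses importance-weighted transfers between pairs of actions, as ours do. Their guarantees concern regret.

For unrestricted algorithms, Garivier and Kaufmann [8] found the optimal mean identification time, in the tradition of Chernoff [9]. Russo [10] studied the corresponding allocation problem when the share of the optimal action is prescribed. We know of no earlier determination of the optimal convergence time or error exponent under the submartingale requirement.

### B. The Source of the Difficulty

An unrestricted algorithm can gather evidence and then jump to its conclusion. The submartingale property forbids the jump. With two equally good actions, it forces the action probabilities to be martingales, however persuasive the past data look. Every movement must therefore be earned from new responses, and each movement changes the frequencies with which those responses are collected.

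### C. Goal and Contributions of this Paper

All the results concern Bernoulli Environments and a uniform initial vector.

- We determine the optimal mean convergence time in each Environment with a unique optimal action, to first order as the error probability vanishes (Theorem 1).
- We compute the worst-case ratio of this time to the unrestricted optimum for each $r$. It equals one exactly when $r\ge4$ (Theorem 2).
- For two actions and a vanishing gap, we determine the optimal error exponent at a deadline, under three levels of prior knowledge (Theorem 3).

## III. Notations and the Class of Automata

We use the following notation.

- $\mathbf D=(d_1,\dots,d_r)\in(0,1)^r$: the reward probabilities of the Environment.
- $m$: the optimal action, assumed unique unless stated otherwise.
- $\mathcal F_t$: the history before iteration $t=0,1,\dots$, including internal randomization.
- $\mathbf P(t)=(p_1(t),\dots,p_r(t))$: the law, given $\mathcal F_t$, of the action chosen at time $t$. We always have $p_i(0)=1/r$.
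- $X$: the response, equal to $1$ for a reward and $0$ for a penalty.
- $\mathrm{kl}(a,b)$: the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$.

A **Submartingale Automaton (SA)** is a learning rule such that, in every Environment with a unique optimal action,
$$E[p_m(t+1)\mid\mathcal F_t]\ge p_m(t)\qquad\text{for all }t\ge0 .$$
Its memory, clock and randomization are unrestricted.

The next observation is the history-dependent form of the unbiasedness property in [6].

**Lemma 1.** *For a two-action SA and almost every history, the conditional drift of $p_2$ is zero whenever the next response is generated with two equal reward probabilities.*

*Proof.* The laws of $\mathcal F_t$ under different Environments are mutually equivalent. For a given history, the drift is an affine function of $\mathbf D$. Outside a null set of histories, it is nonpositive at all rational points with $d_1>d_2$, and nonnegative at all rational points with $d_1<d_2$. It therefore vanishes on the diagonal. ∎

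## IV. The Previous Finite-time Analysis

In [3], the drift of $p_m$ is evaluated using the unconditional probability that action $m$ has the largest estimate. The Converging Period is then modelled as a walk with independent steps.

Relative to its own history, however, the DPA does not have the submartingale property after any fixed time. Suppose that each action is tried once to initialize the estimates, and that only a suboptimal action $j$ is rewarded. Suppose that $m$ is then chosen and penalized until time $t$. This history has positive probability and leaves $\mathbf P(t)$ uniform. Any reward at time $t$ keeps $j$ in the lead, so the drift of $p_m$ is negative.

The automata below are therefore new schemes. They keep the two periods of [3], and they have the property exactly.

## V. The Proposed Analysis of the Mean Convergence Time

Let $\tau$ be the first time at which $\mathbf P(t)$ is a unit vector. An automaton is *$\delta$-accurate* if, in every Environment with a unique optimal action,
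$$\Pr(\tau<\infty,\ \mathbf P(\tau)=\mathbf e_m)\ge1-\delta .$$
Write $L=\ln(1/\delta)$. For a probability vector $w$, put
$$g_j(a,b)=\min_{x\in[d_j,d_m]}\{a\,\mathrm{kl}(d_m,x)+b\,\mathrm{kl}(d_j,x)\},\qquad g(w)=\min_{j\ne m}g_j(w_m,w_j),$$
and define
$$V^*=\max_w g(w),\qquad V=\max_{w:\ w_m\ge1/r}g(w). \tag{1}$$

By [8], every family of $\delta$-accurate procedures satisfies $\liminf_{\delta\to0}E\tau/L\ge1/V^*$, and the Track-and-Stop algorithm attains this bound. We use this fact only as a benchmark.

**Theorem 1.** *Every family of $\delta$-accurate SAs satisfies*
$$\liminf_{\delta\to0}\frac{E\tau}{L}\ge\frac1V .$$
*There is one such family for which $E\tau/L\to1/V$ in every Environment with a unique optimal action.*

**Theorem 2.** *The supremum of $V^*/V$ over these Environments is*
$$\pi_r=\max_{u\ge1}\frac{ru}{(r-1)2^u-r+2}.$$
*In particular, $\pi_2=2/(e\ln2)$, $\pi_3\approx1.004$, and $V=V^*$ in every such Environment when $r\ge4$.*

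We first prove the lower bound. We then construct the automaton, analyze it, and compare the two values in (1).

### A. The Lower Bound

The submartingale property does not bound the average allocation up to a stopping time, since the automaton might stop early whenever $p_m$ is large. A convexity argument shows that this freedom does not help.

The function $g$ is concave, and hence so is $y\mapsto\max\{g(w):w_m=y\}$. There is thus a $\mu\ge0$ such that
$$g(w)\le V-\mu(w_m-1/r)\quad\text{for all }w. \tag{2}$$
Indeed, take $\mu=0$ if $V=V^*$, and otherwise use a supporting line at $y=1/r$.

Fix $\varepsilon\in(0,1/2)$, and set
$$R_t=V+\varepsilon-\mu(p_m(t)-1/r),\qquad S_t=\sum_{s<t}R_s,\qquad \ell=(1-2\varepsilon)L .$$
The process $R_t$ is a supermartingale, and $R_t\ge\varepsilon$ by (2). Therefore $\nu=\min\{t:S_t\ge\ell\}$ is at most $n=\lceil L/\varepsilon\rceil$.

Let $U_t=t+(\ell-S_t)^+/R_t$. Jensen's inequality gives $E[1/R_{t+1}\mid\mathcal F_t]\ge1/R_t$. Hence, for $t<\nu$,
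$$E[U_{t+1}\mid\mathcal F_t]\ge t+1+\frac{\ell-S_t-R_t}{R_t}=U_t .$$
Since $U_\nu=\nu$, optional stopping yields
$$E\nu\ge\frac{\ell}{V+\varepsilon}. \tag{3}$$

It remains to compare $\tau$ with $\nu$. Choose a finite set $\mathcal A$ of Environments, each with a unique optimal action other than $m$, such that
$$\min_{\lambda\in\mathcal A}\sum_iw_i\,\mathrm{kl}(d_i,\lambda_i)\le g(w)+\varepsilon\quad\text{for all }w. \tag{4}$$
To obtain it, replace $d_m$ and $d_j$ by a common point of a fine grid on $[d_j,d_m]$, for each $j\neq m$, and perturb slightly.

For $\lambda\in\mathcal A$, let $\Lambda_t$ be the log-likelihood ratio of $\mathbf D$ against $\lambda$. Ending at $\mathbf e_m$ is an error under $\lambda$, so
$$\Pr\big(\tau\le n,\ \mathbf P(\tau)=\mathbf e_m,\ \Lambda_\tau\le(1-\varepsilon)L\big)\le e^{(1-\varepsilon)L}\delta=e^{-\varepsilon L}.$$
The process $\Lambda_t-\sum_{s<t}\sum_ip_i(s)\mathrm{kl}(d_i,\lambda_i)$ is a martingale with bounded increments. By Doob's inequality, it stays below $\varepsilon L$ until time $n$ with probability $1-o(1)$.

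Thus, with probability $1-o(1)$, either $\tau>n$ or
$$\sum_{s<\tau}\sum_ip_i(s)\,\mathrm{kl}(d_i,\lambda_i)\ge\ell\quad\text{for all }\lambda\in\mathcal A .$$
In the latter case, apply (4) and (2) to the average of $\mathbf P(0),\dots,\mathbf P(\tau-1)$ to get $S_\tau\ge\ell$. In both cases $\tau\ge\nu$. Hence $E\tau\ge E\nu-o(L)$, and (3) proves the lower bound on letting $\varepsilon\to0$. ∎

### B. The Automaton

The automaton moves probability only through *duels*. A duel of action $i$ against action $j$ has a step $\Delta'$, a target $a\le p_j$ and a stake $s\le p_i$. The target and stake are positive multiples of $\Delta'$.

In each iteration, an action $k$ is drawn from $\mathbf P$. If $k\in\{i,j\}$ and it is rewarded, then with probability $\min(p_i,p_j)/p_k$ it takes $\Delta'$ from the other duellist. Action $i$ *wins* once it has gained $a$, and *loses* once it has given up $s$.

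The drift of $p_i$ is $\min(p_i,p_j)\Delta'(d_i-d_j)$. Any automaton made of duels and of periods with constant $\mathbf P$ is therefore an SA. The embedded walk is the gambler's ruin used for binomial selection by Sobel and Weiss [11].

**Lemma 2.** *A duel has mean duration at most $\Delta'^{-3}/(d_i+d_j)$. If $d_i>d_j$, then $i$ loses with probability at most $(d_j/d_i)^{s/\Delta'}$.*

*Proof.* Successive transfers favour $i$ independently with probability $d_i/(d_i+d_j)$. This gives the ruin bound.

Measure the position, in steps, from the endpoint that the drift points away from, using either endpoint in a tie. Its square gains at least $1$ in expectation per transfer. The mean number of transfers is thus at most $\Delta'^{-2}$. Each iteration produces a transfer with probability at least $\Delta'(d_i+d_j)$. ∎

Set $N=\max(r^2,\lceil L^{1/4}\rceil)$, $\Delta=1/(rN)$ and $s_0=\lfloor\sqrt N\rfloor\Delta$. The automaton has four steps. The pilot sample and the likelihood-based stopping rule are standard devices of sequential design; compare [8], [9].

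**Step 1 (pilot).** Keep $\mathbf P$ uniform for $\lceil\sqrt L\rceil$ iterations. Let $\hat w$ solve the constrained problem in (1) for the estimated Environment. If the estimates are undefined, lie outside $(0,1)^r$, or have no unique leader, let $\hat w$ be uniform.

Choose the solution so that the weights of the non-leading actions are ordered like their estimates. This is possible because $g_j(a,b)$ is nondecreasing in $b$, and $g_j\le g_k$ when $d_j\ge d_k$. (For the latter, replace $x$ by $\max(x,d_j)$.) Exchanging an out-of-order pair of weights therefore cannot decrease $g$.

**Step 2 (reallocation).** Call $i$ a *source* if $\hat w_i<1/r$, and $j$ a *sink* if $\hat w_j>1/r$. For each such pair in turn, put
$$a_{ij}=\frac{(1/r-\hat w_i)(\hat w_j-1/r)}{\sum_k(\hat w_k-1/r)^+}.$$
Let $j$ duel against $i$ with step $\Delta$, stake $s_0$ and target $(\lfloor a_{ij}/\Delta\rfloor-1)\Delta$, provided that this target is positive. The rounding and the condition $N\ge r^2$ keep all probabilities at least $\Delta$.

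**Step 3 (Learning Period).** Hold $\mathbf P$ fixed, and collect fresh counts $n_i$ and estimates $\hat d_i$. After $k$ iterations, let
$$\mathcal K_k=\Big\{\lambda\in[0,1]^r:\ \sum_in_i\,\mathrm{kl}(\hat d_i,\lambda_i)\le L+\ln2+r\ln(k+1)\Big\}.$$
Stop at the first $k=k_*$ for which some action $h$ satisfies $\lambda_h\ge\lambda_j+1/k$ for all $j\ne h$ and all $\lambda\in\mathcal K_k$. Call $h$ the *champion*.

**Step 4 (Converging Period).** Treat each remaining action $j$ in turn.

1. The champion $h$ duels against $j$ with step $\Delta$, target $p_j$ and stake $\min(s_0,p_h-\Delta)$. This duel is skipped if the stake is zero.
2. If the champion has not won, a *fine duel* follows. It has target $p_j$, stake $p_h$ and step $\Delta/M$, where $M=\lceil k_*\ln(2r/\delta)\rceil$. The survivor becomes the champion.

At the end of Step 4, $\mathbf P$ is a unit vector.

### C. Its Accuracy and Convergence Time

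**Accuracy.** Let $u_i$ count the rewards of action $i$ in Step 3. The mixture likelihood ratio
$$W_k=\prod_i\frac{\int_0^1z^{u_i}(1-z)^{n_i-u_i}\,dz}{d_i^{u_i}(1-d_i)^{n_i-u_i}}$$
is a nonnegative martingale with mean one. The integral equals $[(n_i+1)\binom{n_i}{u_i}]^{-1}$. Since binomial probabilities are at most one,
$$W_k\ge(k+1)^{-r}\exp\sum_in_i\,\mathrm{kl}(\hat d_i,d_i).$$
By the maximal inequality, $\mathbf D\in\mathcal K_k$ for all $k$ with probability at least $1-\delta/2$.

If $\mathbf D\in\mathcal K_{k_*}$, then $h=m$ and $d_j/d_m\le1-1/k_*$ for all $j\ne m$. The champion enters each fine duel with at least $M$ steps of stake. By Lemma 2, it loses with probability at most $(1-1/k_*)^M\le\delta/(2r)$. The total error probability is at most $\delta$.

**A tail bound.** Let $H=d_m-\max_{j\ne m}d_j$. Suppose that $k\ge4/H$, that all $n_i\ge k\Delta/2$, and that all $|\hat d_i-d_i|\le H/8$. Any $\lambda$ with $\lambda_m<\lambda_j+1/k$ for some $j\neq m$ is then at distance at least $H/4$ from the estimates in coordinate $m$ or $j$. By Pinsker's inequality,
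$$\sum_i n_i\,\mathrm{kl}(\hat d_i,\lambda_i)\ge k\Delta H^2/16 .$$
This eventually exceeds the threshold in $\mathcal K_k$. Thus $k_*<\infty$ almost surely, and the automaton is $\delta$-accurate.

For large $L$, the threshold is exceeded for all $k\ge L^{3/2}$. Chernoff bounds then give $\Pr(k_*>k)\le Ce^{-k\Delta/C}$ in that range, with $C$ depending only on $\mathbf D$. Every moment of $k_*$ is therefore bounded by a power of $L$.

**The leading term.** Call an event *negligible* if its probability decays faster than every power of $1/L$. Let $A$ be the event that the pilot estimates are within $L^{-1/8}$ of $\mathbf D$, and that each sink wins all its duels against strictly worse sources. Its complement is negligible, by Hoeffding's inequality and Lemma 2.

On $A$, for large $L$, the pilot leader is $m$, and continuity gives $g(\hat w)\ge V-o(1)$. By the ordering in Step 1, every sink is at least as good as every source. After Step 2, there are three cases.

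- An action that is not a sink has $p_i\ge\hat w_i$.
- A sink that is strictly better than all sources has $p_j\ge\hat w_j-2r\Delta$.
- A sink $j$ that is tied with a source $i$ has $j\neq m$, $g_j=g_i$, and $p_j\ge1/r-rs_0\ge\hat w_i-o(1)$.

Thus $g(\mathbf P)\ge V-o(1)$ throughout Step 3.

Fix $\varepsilon>0$ and let $k_0=\lceil(1+\varepsilon)L/V\rceil$. Outside a negligible event, $k_0$ samples give $|n_i/k_0-p_i|\le\Delta/2$ and $|\hat d_i-d_i|\le L^{-1/8}$ for all $i$.

Consider any $\lambda$ with $\lambda_m\le\lambda_j+1/k_0$ for some $j\ne m$. Projecting these two coordinates onto $[\hat d_j,\hat d_m]$ preserves this inequality and does not increase their divergences. Since $\mathrm{kl}$ is Lipschitz on compact subsets of $(0,1)^2$,
$$\sum_in_i\,\mathrm{kl}(\hat d_i,\lambda_i)\ge k_0\big(g(\mathbf P)-o(1)\big)\ge(1+\varepsilon-o(1))L .$$
Hence $\{k_*>k_0\}$ is negligible. The moment bound and the Cauchy–Schwarz inequality give $Ek_*\le k_0+o(1)$.

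The pilot and all duels with step $\Delta$ take $O(L^{3/4})$ iterations on average. For large $L$, a fine duel occurs only if $A$ fails, if $\mathbf D\notin\mathcal K_{k_*}$, or if $m$ loses a duel with stake $s_0$. These events are negligible. A fine duel has conditional mean duration $O((M/\Delta)^3)$, so Cauchy–Schwarz shows that the fine duels contribute $o(1)$.

Therefore $E\tau\le(1+\varepsilon)L/V+o(L)$. This completes the proof of Theorem 1. ∎

### D. The Price of the Constraint

We now prove Theorem 2. Put $F_j(z)=g_j(1,z)$. We first claim that
$$F_j(z)/\ln(1+z)\ \text{ is nonincreasing in }z>0. \tag{5}$$

The minimizer defining $F_j(z)$ is $x=(d_m+zd_j)/(1+z)$. Thus $F_j'=\mathrm{kl}(d_j,x)$ and $F_j-zF_j'=\mathrm{kl}(d_m,x)$. Write $H_j=d_m-d_j$, $y(s)=d_j+sH_j$ and $\omega(s)=s/[y(s)(1-y(s))]$. With $s_1=1/(1+z)$,
$$\mathrm{kl}(d_m,x)=H_j^2\int_{s_1}^1\frac{1-s}{s}\,\omega(s)\,ds,\qquad \mathrm{kl}(d_j,x)=H_j^2\int_0^{s_1}\omega(s)\,ds .$$
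The function $\omega$ is increasing, because $s/y(s)$ and $1/(1-y(s))$ are. Hence
$$\frac{F_j-zF_j'}{F_j'}\ge\frac1{s_1}\int_{s_1}^1\frac{1-s}{s}\,ds=(1+z)\ln(1+z)-z,$$
which is equivalent to (5).

Let $w^*$ attain $V^*$. Its entries are positive. If $w_m^*\ge1/r$, then $V=V^*$. Otherwise, the ratios $z_j=w_j^*/w_m^*$, $j\ne m$, sum to more than $r-1$. Choose $u>1$ so that the numbers $v_j=(1+z_j)^{1/u}-1$ sum to $r-1$. The allocation $w_m=1/r$, $w_j=v_j/r$ is feasible, and (5) gives
$$V\ge\frac1r\min_jF_j(v_j)\ge\frac1{ru}\min_jF_j(z_j)=\frac{V^*}{ru\,w_m^*}.$$
By convexity,
$$1/w_m^*=1+\sum_{j\neq m}\big((1+v_j)^u-1\big)\ge(r-1)2^u-r+2 .$$
This proves $V^*/V\le\pi_r$.

Next, let $\phi(z)=\ln(1+z)/(1+(r-1)z)$, so that $\pi_r=\max_{z\ge1}\phi(z)/\phi(1)$. The function $\phi$ is unimodal, and $\phi'(1)$ has the sign of $r/2-(r-1)\ln2$. This is negative exactly when $r\ge4$, in which case $\pi_r=1$.

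For $r\in\{2,3\}$, take $\mathbf D=(\eta,\eta^2,\dots,\eta^2)$ with $\eta\to0$. Then $F_j(z)/\eta\to\ln(1+z)$ locally uniformly. By symmetry and concavity, the suboptimal weights may be taken equal. Hence $V/\eta\to\max_{z\le1}\phi(z)=\phi(1)$, whereas $\liminf V^*/\eta\ge\max_z\phi(z)$. The bound is thus sharp. ∎

The constant $2/(e\ln2)$ is known in information theory as the worst loss from using a uniform input on a binary-input channel; see [12]. For $r=2$, the function $g$ is the mutual information of such a channel.

## VI. The Proposed Analysis under a Deadline

Let $r=2$, and write
$$\mathbf D(d,H)=(d+H/2,\ d-H/2),\qquad\sigma^2=d(1-d),\qquad I=\frac{H^2}{2\sigma^2}.$$
The gap $H$ may now have either sign. A *design* consists of one SA for each horizon $T$. Its error is $\epsilon_T=1-Ep_m(T)$, and its *efficiency* is
$$\mathrm{Eff}(d,H)=\frac{8\sigma^2}{H^2}\,\liminf_{T\to\infty}\frac1T\ln\frac1{\epsilon_T}.$$
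The normalization $H^2/(8\sigma^2)$ is the small-gap error exponent of uniform sampling followed by a jump to the empirical leader.

**Theorem 3.** *Fix $d\in(0,1)$.*

1. *(Environment known.) The supremum over designs of $\mathrm{Eff}(d,H)$ tends to $3/4$ as $H\to0$.*
2. *(Environment known up to labelling.) The supremum over designs of $\min\{\mathrm{Eff}(d,H),\mathrm{Eff}(d,-H)\}$ tends to $39/64$ as $H\to0$.*
3. *(Environment unknown.) Every design satisfies $\liminf_{H\to0}\mathrm{Eff}(d,H)\le3/7$, where $H$ takes both signs. For each $\varepsilon>0$, a single design has this limit inferior at least $3/7-\varepsilon$ for every $d$.*

We first bound the speed of the Converging Period, then attain that speed, and finally balance it against the Learning Period. Throughout, $x_t=p_2(t)$, and we take $H>0$ by symmetry. Implied constants may depend on $d$ and on the fixed parameters $c$ and $K$ below, but not on $H$, $T$ or the automaton.

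The expression $f'^2/f''$ in the proofs is familiar from Merton's portfolio problem [13]. Here it is weighted by the information rate $x(1-x)$, and the decisive constant is
$$\max_{0<x\le1}\frac1x\int_0^xy(1-y)\,dy=\max_{0<x\le 1}\Big(\frac x2-\frac{x^2}3\Big)=\frac3{16}, \tag{6}$$
attained at $x=3/4$.

### A. The Speed Limit of the Converging Period

**Lemma 3.** *Let $c>3/16$. There is a $c_0>0$ such that, for all sufficiently small $H>0$, every SA satisfies*
$$E[x_T\mid\mathcal F_t]\ge c_0\,x_t\,e^{-cI(T-t)}\qquad\text{under }\mathbf D(d,H).$$

*Proof.* Choose $c'\in(3/16,c)$ and $0<\eta<c'-3/16$. Define
$$\iota(x)=x(1-x)+\eta x,\qquad\psi(x)=x-\frac1{c'}\int_0^x\iota(y)\,dy,$$
$$f(x)=x\exp\int_0^x\Big(\frac1{\psi(y)}-\frac1y\Big)dy. \tag{7}$$
By (6), $\psi(x)/x$ is a polynomial that is positive on $[0,1]$ and equals $1$ at $0$. Thus $f$ is smooth on $[0,1]$, and $f(x)/x$ lies between positive constants. Moreover,
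$$f'=\frac f\psi,\qquad f''=\frac{f\iota}{c'\psi^2},\qquad\frac{f'^2}{f''}=\frac{c'f}{\iota}, \tag{8}$$
and $f''$ is bounded away from zero.

Condition on $\mathcal F_t$, and put $x=x_t$ and $\xi=x_{t+1}-x_t$. Let $Q$ be the law of the next iteration when both reward probabilities equal $\bar d=(1-x)d_1+xd_2$. Let $1-\zeta$ be the density of $Q$ with respect to the true law. When action $i$ is chosen,
$$\zeta=\frac{(d_i-\bar d)(X-d_i)}{d_i(1-d_i)}.$$
Since $d_1-\bar d=xH$ and $d_2-\bar d=-(1-x)H$, we have
$$|\zeta|=O(H),\qquad E\zeta^2=2I\,x(1-x)(1+O(H)).$$
Lemma 1 gives $E_Q\xi=0$, that is, $E\xi=E[\xi\zeta]$.

For small $|a|$, uniformly over $x$ and $x+\xi$ in $[0,1]$,
$$f(x+\xi)-f(x)-f'(x)\xi+a\xi\ge-(1+O(|a|))\frac{a^2}{2f''(x)}.$$
Indeed, strong convexity shows that the left side can be negative only if $|\xi|=O(|a|)$. On that range, $f''=f''(x)(1+O(|a|))$, and we complete the square.

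Take $a=f'(x)\zeta$ and average. By (8) and $x(1-x)\le\iota(x)$,
$$E[f(x_{t+1})\mid\mathcal F_t]\ge\big(1-(1+O(H))c'I\big)f(x_t)\ge e^{-cI}f(x_t).$$
Iterating proves the lemma. ∎

### B. The Learning Rate that Attains the Limit

Fix $c\in(1/6,3/16)$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,1]$. We now put
$$\iota(x)=x(1-x)\chi(x),\qquad\psi(x)=x-\frac1c\int_0^x\iota(y)\,dy .$$
Since $c>1/6$, the function $\psi$ is positive on $(0,1/2]$. By (6), we may fix $\eta$ so small that its first positive zero $x_c$ lies in $(1/2,3/4)$. Also $|\psi'|\le1$, and so $\psi(x)\le\min(x,x_c-x)$ on $[0,x_c]$.

Given guesses $\hat d$ and $\hat H\ge0$, set
$$\gamma=\min\Big\{\frac{\hat H}{\hat d(1-\hat d)},\ \gamma_0\Big\},\qquad b(x)=c\gamma\psi(x),\qquad\beta(x)=\hat d\,\mathbf 1\{x\ge\eta/2\}.$$
Here $\gamma_0$ is a small constant depending only on $c$ and $\eta$, and $\gamma=0$ if $\hat H=0$. The *converging rule* toward action 1 is
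$$x\leftarrow\begin{cases}x-b(x)\,(X-\beta(x))/(1-x)&\text{if action 1 is chosen,}\\[2pt] x+b(x)\,(X-\beta(x))/x&\text{if action 2 is chosen.}\end{cases} \tag{9}$$
The rule toward action 2 is symmetric. The drift of $x$ is $-b(x)(d_1-d_2)$ in every Environment, so (9) defines an SA however poor the guesses are.

For $x\ge\eta/2$, the increment is $O(\gamma\psi(x))$. For $x<\eta/2$, it lies between $-2c\gamma x$ and $c\gamma$. If $\gamma_0$ is small, $x$ therefore stays in $(0,x_c)$.

**Lemma 4.** *Fix $K$. Suppose that $H>0$ is sufficiently small, $0\le\hat H\le KH$, and $|\hat d-d|\le KH$. Then $n$ iterations of (9), started at $x=1/2$ under $\mathbf D(d,H)$, give*
$$Ex_n\le C\exp\Big(-nc\,\frac{H^2-(\hat H-H)^2}{2\sigma^2}+CnH^3\Big).$$

*Proof.* Define $f$ on $[0,x_c)$ by (7), with the present $\psi$. Then $f(x)\ge x$, with equality on $[0,\eta]$. Furthermore,
$$f'=f/\psi,\qquad f''=f\iota/(c\psi^2),\qquad f'''=O(f/\psi^3).$$
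The hypotheses give $\gamma=\hat H/\sigma^2+O(H^2)$. Let $\xi$ be the increment.

If $x<\eta/2$, the step stays where $f$ is linear, and $Ef(x+\xi)=(1-c\gamma H)f(x)$.

If $x\ge\eta/2$, both $\psi$ and $f$ change by factors $1+O(H)$ along the step. Also,
$$E\xi^2=\frac{b(x)^2(\sigma^2+O(H))}{x(1-x)}.$$
We apply Taylor's formula and use $\iota(x)\le x(1-x)$.

In both cases,
$$\frac{Ef(x+\xi)}{f(x)}\le1-c\gamma H+\frac{c\gamma^2\sigma^2}2+O(H^3)=1-c\,\frac{H^2-(\hat H-H)^2}{2\sigma^2}+O(H^3).$$
Iterating and using $x\le f(x)$ proves the lemma. ∎

Part 1 of Theorem 3 follows from Lemma 3, and from Lemma 4 with $\hat d=d$ and $\hat H=H$, on letting $c\to3/16$.

### C. The Dilemma between the Two Periods

We next prove the upper bounds in Parts 2 and 3. Fix $\theta\in(0,1)$ and small positive numbers $H$, $H'$ and $G$, with $G\le\min(H,H')$. Put $n=\lfloor\theta T\rfloor$.

An event in $\mathcal F_n$ that has probability at least $1/2$ under $\mathbf D(d,G)$ has probability at least
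$$\exp\big(-n\kappa-o(T)\big) \tag{10}$$
under $\mathbf D(d,G')$. Here $\kappa$ is the larger of the two actions' divergences from the first Environment to the second. This follows by change of measure, because Chebyshev's inequality bounds the log-likelihood ratio by $n\kappa+o(T)$ with probability tending to one. As $G,G'\to0$,
$$\kappa=(1+o(1))\frac{(G-G')^2}{8\sigma^2}.$$

Under $\mathbf D(d,G)$, one of the following two events has probability at least $1/2$ for infinitely many $T$.

**The automaton has not committed: $x_n\ge T^{-2}$.** Apply (10) with $G'=H$, and then Lemma 3. This gives
$$\mathrm{Eff}(d,H)\le\theta(1-G/H)^2+\tfrac34(1-\theta)+o(1). \tag{11}$$

**The automaton has committed: $x_n<T^{-2}$.** Consider $\mathbf D(d,-H')$, in which action 2 is optimal. Given $\mathcal F_n$, the probability that action 2 is never chosen at times $n,\dots,T$ does not depend on $d_2$. We may therefore compute it with $d_2=d_1$. Then $x_t$ is a martingale by Lemma 1, so this probability is at least $1-(T+1)T^{-2}$. Applying (10) with $G'=-H'$ gives
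$$\mathrm{Eff}(d,-H')\le\theta(1+G/H')^2+o(1). \tag{12}$$

Every design thus satisfies (11) or (12). The $o(1)$ terms vanish with the gaps, uniformly over designs.

For Part 2, take $H'=H$, $G=5H/8$ and $\theta=3/13$. Both right sides tend to $39/64$.

For Part 3, take $H'=\sqrt H$, $G=H$ and $\theta=3/7$. Both right sides tend to $3/7$.

### D. The Optimal Balance

**Environment known up to labelling.** Fix $c\in(1/6,3/16)$ and let $\rho=cI$. Use (9) with the correct guesses and a slightly larger value of $c$. For small $H$, Lemma 4 shows that $n$ iterations in the right direction leave an error of at most $Ce^{-\rho n}$.

Keep $\mathbf P$ uniform, and let $\Lambda_t$ be the log-likelihood ratio of $\mathbf D(d,H)$ against $\mathbf D(d,-H)$. End the Learning Period at
$$\nu=\min\{t:\ |\Lambda_t|\ge\rho(T-t)\}\le T. \tag{13}$$
Then apply the converging rule in the direction favoured by $\Lambda_\nu$.

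Write $E_+$ and $E_-$ for expectations under the two labellings. The law of $\nu$ is the same under both. Under $\mathbf D(d,H)$, the wrong direction therefore has probability at most
$$E_-[e^{\Lambda_\nu};\ \Lambda_\nu\le0]\le E_+e^{-\rho(T-\nu)}.$$
Hence $\epsilon_T\le C\,E_+e^{-\rho(T-\nu)}$.

The increments of $\Lambda$ are bounded, so $\Lambda_\nu\le\rho(T-\nu)+C$. Consequently,
$$e^{-\rho(T-\nu)}\le C\,e^{-c(1-c)IT}\,e^{-c\Lambda_\nu+c(1-c)I\nu}.$$
A Taylor expansion gives $E_+e^{-c\Lambda_1}=\exp(-c(1-c)I+O(H^3))$. Optional stopping now yields
$$\epsilon_T\le C\exp\big(-c(1-c)IT+CTH^3\big).$$
The same bound holds for the other labelling. The efficiency is thus at least $4c(1-c)-O(H)$, and $4c(1-c)\to39/64$ as $c\to3/16$. This proves Part 2.

**Environment unknown.** Keep $\mathbf P$ uniform for $n=\lfloor3T/7\rfloor$ iterations. Put $\hat d=(\hat d_1+\hat d_2)/2$ and $Y=\hat d_1-\hat d_2$, with the estimate $1/2$ for an untried action. Then apply the converging rule toward the empirical leader, with $\hat H=|Y|$.

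Let $B$ be the event that $|n_1/n-1/2|$, $|\hat d_1-d_1|$ and $|\hat d_2-d_2|$ are all at most $H/\sigma$. For small $H$, Hoeffding's inequality gives $\Pr(B^c)\le6e^{-nI}$.

Condition on an action sequence with $|n_1/n-1/2|\le H/\sigma$. The responses are then independent, and for $\lambda=O(nH)$,
$$\ln Ee^{\lambda(Y-H)}=\frac{2\sigma^2\lambda^2}{n}+O(nH^3).$$
For $0\le z\le2H/\sigma$, Chernoff's bound therefore gives, under this conditioning,
$$\Pr(|Y-H|\ge z)\le2\exp\Big(-\frac{nz^2}{8\sigma^2}+CnH^3\Big). \tag{14}$$

Taking $z=H$ bounds the probability that $B$ holds and the direction is wrong. Integrating (14) gives
$$E\big[e^{n(Y-H)^2/(8\sigma^2)};\ B\big]\le Cn\,e^{CnH^3}. \tag{15}$$

Since $c<3/16$, we have $c(T-n)\le n/4$ for large $T$. The mistuning factor in Lemma 4 is therefore controlled by (15). Adding the three contributions,
$$\epsilon_T\le6e^{-nI}+CTe^{CTH^3}\big(e^{-nI/4}+e^{-c(T-n)I}\big).$$
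The efficiency is at least $\min\{3/7,\,16c/7\}-O(H)$, and the design does not depend on $d$ or $H$. Taking $c$ close to $3/16$ proves Part 3, and completes the proof of Theorem 3. ∎

## VII. Numerical Values and Discussions

Table I gives the factor by which the submartingale requirement multiplies the time needed for a given accuracy. The entries are the proved limits, and no simulation is involved.

TABLE I: The price of the submartingale property.

| Criterion | Setting | Benchmark | Factor |
|---|---|---|---|
| Mean time | $r\ge4$, every Environment | Optimum of [8] | $1$ |
| Mean time | $r=3$, worst case | Optimum of [8] | $\approx1.004$ |
| Mean time | $r=2$, worst case | Optimum of [8] | $2/(e\ln2)\approx1.061$ |
| Deadline | $r=2$, small gap, known | Uniform sampling | $4/3$ |
| Deadline | $r=2$, small gap, known up to labelling | Uniform sampling | $64/39\approx1.641$ |
| Deadline | $r=2$, small gap, unknown | Uniform sampling | $7/3$ |

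The two criteria give different answers to the dilemma raised in [3]. For the mean time, the Converging Period can be made negligible. A quick duel almost always succeeds, and the slow fallback is rarely needed.

At a deadline, the Converging Period must itself succeed with exponentially high probability, which takes a fixed share of the horizon. In an unknown Environment, the optimum is approached by learning for three sevenths of the time and converging for four sevenths.

The learning rate is explicit as well. As $c\to3/16$ and $\eta\to0$, the coefficient in the correctly tuned rule (9) approaches
$$b(x)=\frac{3H}{16\sigma^2}\,x\Big(1-\frac{4x}3\Big)^2,\qquad0\le x\le\tfrac34 .$$
It is proportional to the gap divided by the variance. It vanishes at $x=3/4$, so the favoured action always retains at least a quarter of the probability.

## VIII. Conclusions

We have determined the optimal mean convergence time of automata with the submartingale property, to first order as the error probability vanishes. With at least four actions, they can match the fastest unrestricted algorithm in every Environment with a unique optimal action. Under a deadline, with two actions and a small gap, they lose a constant fraction of the error exponent, and we have computed that fraction.

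These results are asymptotic, and they do not determine the best resolution for the DPA itself. The deadline exponents for a fixed gap, and for more than two actions, remain open.
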